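# The Price of Slow and Irreversible Inputs in Bayesian Optimization with the Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization searches for the maximum of a black-box function using noisy measurements. In physical experiments, however, the inputs can only be moved slowly, and some can only be increased. This work determines the cost of these constraints for the squared exponential kernel on $[-1,1]^d$, $d\ge2$, with Gaussian noise. Suppose that $n$ measurements are taken in $T$ episodes, each episode starts at the lowest corner and travels at most $L\ge4$, and $r$ inputs are irreversible. Up to powers of $\log n$, the minimax simple regret over the kernel's unit ball is
$$n^{-1/2}\exp\Big(\Theta\Big(\frac{\rho\log n}{\log\log n}\Big)\Big),\qquad \rho=\Big(\frac{(\log L)^r}{TL}\Big)^{\frac1{d-1}}+T^{-\frac1{r-1}},$$
where the last term is present only for $r\ge2$. The same law gives the gap between real trajectories and the convex relaxation of Folch et al. when every input is a potential maximizer. In particular, one sweep in which no input ever decreases achieves regret $n^{-1/2+o(1)}$. The sweep visits a totally ordered Cantor set.

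## 1 Introduction

Many experiments cannot jump between arbitrary settings. A boat monitoring a lake has a maximum speed. In a transient flow reactor the inputs must change gradually, and the residence time should not decrease during a run. Folch et al. [1] model such restrictions by a Markov decision process. They plan by minimizing a convex relaxation of the largest posterior variance of a difference $f(z)-f(z')$. Their guarantee concerns a growing number of episodes, and their planner for continuous domains is a heuristic.

Transient experiments are attractive because they collect many measurements along a few short trajectories. We ask what any planner can achieve in this regime. We use the kernel and the step constraint of the continuous benchmarks in [1], together with the monotonicity constraint of its reactor.

**Problem Statement.** Let $\mathcal X=[-1,1]^d$ with $d\ge2$, and let $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$. A measurement at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. There are $T$ episodes. Each starts at $x_0=(-1,\dots,-1)$ and measures at $x_1,\dots,x_H\in\mathcal X$, subject to two constraints:

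- $\|x_h-x_{h-1}\|_\infty\le\Delta$, where $\Delta\le2$;
- the first $r$ coordinates are non-decreasing in $h$, where $0\le r\le d$.

The resulting list $\mathbf X$ of points is a *feasible design*. Put
$$n=TH,\qquad L=H\Delta,\qquad m=\frac{\log n}{\log\log n}.$$
We assume throughout that $L\ge4$, so that half an episode suffices to reach any point. A policy may randomize and may use each observation immediately. It ends by recommending some $\hat x\in\mathcal X$, and its regret is $\max f-f(\hat x)$.

Constants $c,C>0$ depend only on $d,\ell,\sigma$, and $n$ exceeds such a constant. Path lengths are measured in $\|\cdot\|_\infty$, and $\|g\|_S=\sup_S|g|$.

**Contributions.** In this setting we prove the following.

- We determine the minimax regret, the best utility over all of $\mathcal X$, and the relaxation gap, up to powers of $\log n$ and a constant factor in the exponent. The bounds are uniform in $T$, $L$ and $r$. Each irreversible input divides the useful travel by $\log L$.
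- We show that at high confidence this utility determines the optimal Bayesian log-probability of error within a factor $4+o(1)$, over all adaptive policies.
- We give explicit designs attaining the bounds. We also show that the utility cannot decay polynomially on any fixed finite family of analytic ramps.

## 2 Background

**Gaussian Processes.** Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space (RKHS) of $k$. For $f\sim\mathrm{GP}(0,k)$,
$$\operatorname{Var}[f(z)-f(z')\mid\mathbf X]=\sup_{g\neq0}\frac{(g(z)-g(z'))^2}{\|g\|_k^2+\sigma^{-2}\sum_{x\in\mathbf X}g(x)^2}.\tag{1}$$
This is the dual form of the feature-space formula in [1], and it holds for any Gaussian prior with its own RKHS norm. When a policy chooses $\mathbf X$ adaptively, the posterior is still Gaussian and (1) still applies.

### 2.1 Maximum Identification

The utility of [1], which also appears in linear bandits [3], maximizes (1) over pairs of potential maximizers. Before any data arrive, all inputs qualify. We therefore study
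$$U(\mathbf X)=\max_{z,z'\in\mathcal X}\operatorname{Var}[f(z)-f(z')\mid\mathbf X],\qquad U^\star=\min_{\mathbf X\text{ feasible}}U(\mathbf X).$$
We also use two direct measures of success:
$$R^\star=\inf_{\text{policies}}\ \sup_{\|f\|_k\le1}\mathbb E[\max f-f(\hat x)],\qquad P^\star_\varepsilon=\inf_{\text{policies}}\mathbb P_{f\sim\mathrm{GP}(0,k)}\big(\max f-f(\hat x)>\varepsilon\big).$$

### 2.2 The Relaxed Planning Problem

The relaxation of [1, 2] evaluates the utility at the expected visitation of a policy. Equivalently, it draws a random feasible design and replaces the sum in (1) by its expectation. We write $U^{\rm rel}$ for the infimum of the resulting utility. The normalization in [1] multiplies it by $n$.

### 2.3 Additional Related Works

**Unconstrained rates.** Without transition constraints, the minimax simple regret for this kernel is $n^{-1/2}$ up to logarithms [4, 5]. Recent work sharpens the logarithmic factors in regret bounds [6, 7].

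**Movement costs.** Chen and Al Kontar [8] retain near-optimal regret with travel $\tilde O(n^{1-1/d})$. For this kernel, the method of Calandriello et al. [9] changes its input only polylogarithmically often, so its travel is polylogarithmic. Both allow the travel to grow with $n$ and allow moves in every direction. We know of no earlier rate for bounded travel.

**Mobile sampling.** The closest result in spirit is that of Gröchenig et al. [10]. They show that bandlimited fields can be sampled along trajectories of arbitrarily small density, and that prescribing the stability constants forces a positive density. We obtain a two-sided law of this type for optimization, including irreversible inputs.

**Polynomial inequalities.** Several of our tools are classical. Lemma B.1 is a finite form of the capacity criterion for Cantor sets [11]. That a curve can control polynomials in several variables, at a cost exponential in the degree, is known from Diederich and Fornæss [12]. Combining Bernstein's inequality with a local estimate follows Kovrijkine [13]. Dimension counting along analytic arcs is used in [14]. Our main additions are the monotone routes and the matching obstruction, which together identify the factor $(\log L)^r$.

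## 3 Limits of Transition Constrained BayesOpt

Define $\rho=\rho_1+\rho_2$, where
$$\rho_1=\Big(\frac{(\log L)^r}{TL}\Big)^{1/(d-1)},\qquad \rho_2=\begin{cases}T^{-1/(r-1)}&r\ge2,\\0&r\le1.\end{cases}$$
Note that $\rho\le C$.

### 3.1 Utility, Relaxation Gap and Regret

**Theorem 3.1.** *In the setting of Section 1, each of the quantities $nU^\star$, $\,U^\star/U^{\rm rel}$ and $\sqrt n\,R^\star$ lies between*
$$(\log n)^{-C}e^{c\,m\rho}\qquad\text{and}\qquad(\log n)^{C}e^{C\,m\rho}.$$
*The upper bounds are attained by a design chosen before any observation.*

For fixed $T$ and $L$, the powers of $\log n$ are negligible as $n\to\infty$. The cost of the constraints then exceeds every power of $\log n$ but is smaller than every power of $n$. The relaxation does not register this cost. Its value is attainable up to powers of $\log n$ exactly when $\rho=O((\log\log n)^2/\log n)$.

### 3.2 The Bayesian Probability of Error

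The algorithm of [1] shrinks its set of potential maximizers and re-plans. One might hope that this escapes the bound on $U^\star$. At high confidence it does not.

**Theorem 3.2.** *In the same setting, let $n\to\infty$ and let $\varepsilon=\varepsilon_n\in(0,1]$ satisfy $\varepsilon^2\ge(\log n)^{d+2}U^\star$. Then*
$$\Big(\frac12-o(1)\Big)\frac{\varepsilon^2}{U^\star}\le-\log P^\star_\varepsilon\le(2+o(1))\frac{\varepsilon^2}{U^\star}.$$

By Theorem 3.1, the condition holds for every fixed $\varepsilon$ and for $\varepsilon=n^{-\gamma}$ with $0<\gamma<1/2$.

### 3.3 Straight and Analytic Ramps

**Proposition 3.3.** *(i) If $\mathbf X$ lies on $M\ge2$ straight lines, then $U(\mathbf X)\ge\exp(-CM^{1/(d-1)}\log M)$.*

*(ii) Let $\Gamma\subset\mathcal X$ be a fixed finite union of real-analytic images of compact intervals. Any $n$ points on $\Gamma$ have $U(\mathbf X)\ge\exp(-C_\Gamma(\log n)^{1/d}\log\log n)$.*

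A polygonal design therefore needs $\Omega(m^{d-1})$ segments for the utility to decay at any polynomial rate. Fixed sinusoidal ramps never reach such a rate. The results of this section are proved in Appendix D.

## 4 Solving the Planning Problem

At noise level $n^{-1/2}$, functions in the unit ball behave like polynomials of degree about $m$. The planning problem is thus to find trajectories on which no such polynomial can be much smaller than it is on $\mathcal X$.

### 4.1 A Totally Ordered Product Set

Product sets are good for interpolation, but a monotone trajectory cannot traverse a grid. A suitable linear image of a product of Cantor sets can be traversed.

Let $b=3(d+1)^d$. For $1\le d'\le d$, let $A$ be the $d'\times d'$ matrix with entries $A_{il}=(3/b)(i+1)^{l-1}$. It is a multiple of an invertible Vandermonde matrix, its entries are positive, and its row sums are at most one. Set
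$$E_s=\Big\{\sum_{i=1}^s\omega_ib^{-i}:\omega_i\in\{0,1\}\Big\},\qquad K_s^{d'}=A\big((E_s)^{d'}\big)\subset[0,\tfrac12]^{d'}.$$
Lemma B.2 shows that $K_s^{d'}$ is totally ordered coordinatewise. We write $s_j=\lfloor\log_2j\rfloor+1$.

### 4.2 Sharing the Irreversible Inputs

Fix positive integers $q,N,j$. Parametrize $\mathcal X$ by $\theta\in[0,q]^d$ through $\varphi(\theta)_i=-\cos(\pi\theta_i/q)$. Index the unit cells of $[0,q]^d$ by their lowest corners $(u,v)$, where $u$ contains the first $r$ coordinates.

List the values of $v$ along a path through neighbouring cells. Cut this list into blocks of $N$ consecutive values, the last possibly shorter. Let $t(v)\in\{0,\dots,N-1\}$ be the position of $v$ in its block. Let $s$ be the least positive integer with $2^s\ge\log N$, and put $\eta=b^{-s-1}/N$. Our measurement set is
$$S=\Big\{\varphi\big(u+a+\eta(t(v)\mathbf 1+y'),\ v+y''\big):\ (u,v)\text{ a cell},\ a\in K_s^r,\ (y',y'')\in K^d_{s_j}\Big\}.\tag{2}$$
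For $r=0$ the first component is absent.

The offsets $t(v)$ give the $N$ cells of a block successive ranges of the irreversible inputs, so that one episode can serve them all. These ranges are thin. Repeating them at about $(\log N)^r$ locations $a$ compensates for the thinness.

**Proposition 4.1.** *There are a set $S$ with $|S|\le(\log n)^C$ and a feasible design that measures each point of $S$ at least $n/(\log n)^C$ times, such that every $g$ in the RKHS satisfies*
$$\|g\|_{\mathcal X}\le Ce^{Cm\rho}\big(\|g\|_S+n^{-1/2}\|g\|_k\big).\tag{3}$$

### 4.3 What Every Design Misses

A long episode moves mostly in its reversible coordinates. In a typical small cell it therefore lies close to a few affine subspaces on which the irreversible coordinates are constant. A polynomial can vanish on these subspaces and peak between them.

**Proposition 4.2.** *There are constants $c_\ast,C_\ast>0$ with the following property. Suppose $m\rho\ge C_\ast\log m$. For every feasible design $\mathbf X$ and every $y\in\mathcal X$, some polynomial $p$ of degree at most $m/(4d)$ satisfies*
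$$\|p\|_{\mathcal X}=1,\qquad\|p\|_{\mathbf X\cup\{y\}}\le e^{-c_\ast m\rho}.$$

The two propositions are proved in Appendices B and C.

## 5 Examples

We specialize Theorem 3.1 to idealized continuous versions of the applications in [1].

**Flow reactor ($d=2$, $r=1$).** Here $\rho=\log L/(TL)$. The irreversible residence time multiplies the exponent by $\log L$. For a given total travel $TL$, many short runs are better than one long run.

**Lake without obstacles ($d=2$, $r=0$).** Here $\rho=1/(TL)$, so only the total travel matters.

**Several irreversible inputs ($r\ge2$).** No amount of travel brings $\rho$ below $T^{-1/(r-1)}$. Still, even $r=d$, $T=1$ and $L=4$ give $R^\star=n^{-1/2+o(1)}$.

## 6 Conclusion

For the squared exponential kernel on a cube with $L\ge4$, one parameter $\rho$ describes the cost of slow and irreversible inputs. The relaxation misses this cost, and no planner avoids it in minimax regret or in high-confidence Bayesian error.

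The results are asymptotic, and the constants in our construction are large. We have not determined the best constant in the exponent. We make no claim about regret averaged over the Gaussian process prior, for which adaptivity may help more.

## A From the Kernel to Polynomials

Let $w(x)=e^{-|x|^2/2\ell^2}$, so that $c\le w\le1$ on $\mathcal X$. The RKHS consists of the functions $g=w\sum_\alpha a_\alpha x^\alpha$ with $\|g\|_k^2=\sum_\alpha\alpha!\,\ell^{2|\alpha|}a_\alpha^2<\infty$ [15]. Let $D\ge1$.

If $p$ is the truncation of $g/w$ at degree $D$, then Cauchy–Schwarz and $\sum_{|\alpha|=i}1/\alpha!=d^i/i!$ give
$$\|g/w-p\|_{\mathcal X}^2\le C^D\|g\|_k^2/D!.\tag{4}$$

Conversely, let $p=\sum a_\alpha x^\alpha$ have degree at most $D$. Expanding it in Chebyshev polynomials gives $\sum|a_\alpha|\le C^D\|p\|_{\mathcal X}$, and hence
$$\|wp\|_k^2\le C^DD!\,\|p\|_{\mathcal X}^2.\tag{5}$$

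Suppose also that $\|p\|_{\mathcal X}=1$ and $\|p\|_{\mathbf X}\le\tau\le\frac12\min w$. Use $g=wp$ in (1), with $z$ maximizing $|p|$ and $z'\in\mathbf X$. This yields
$$U(\mathbf X)\ge\frac{c}{C^DD!+n\tau^2}.\tag{6}$$

If $D=(\beta+o(1))m$, then $C^D=n^{o(1)}$ and $D!=n^{\beta+o(1)}$. Any fixed nonconstant $g$ in (1) shows that $U^\star\ge U^{\rm rel}\ge c/n$.

We use two classical inequalities, one variable at a time. A trigonometric polynomial with frequencies at most $\lambda$ satisfies $\|G'\|_{\mathbb R}\le\lambda\|G\|_{\mathbb R}$ (Bernstein). A polynomial of degree at most $j$ satisfies $\|P'\|_{[-1,1]}\le j^2\|P\|_{[-1,1]}$ (Markov).

## B Analysis of the Construction

**Lemma B.1.** *Let $0<\delta_1\le1/2$, $\,0<\delta_{i+1}\le\delta_i/3$ and $\kappa=\sum_i2^{-i}\log(1/\delta_i)$. For $j\ge1$, let $E=\{\sum_{i\le s_j}\omega_i\delta_i:\omega_i\in\{0,1\}\}$. Every univariate polynomial $P$ of degree at most $j$ satisfies*
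$$\|P\|_{[-B,B]}\le\big(4(B+1)e^\kappa\big)^{2j}\|P\|_E.$$

*Proof.* The set $E\subset[0,1]$ has $J=2^{s_j}\in(j,2j]$ points. Given one of them, exactly $J2^{-i}$ others first differ from it in digit $i$, and each of these is at distance at least $\delta_i/2$. Every Lagrange basis polynomial therefore has denominator at least $(2e^\kappa)^{-J}$ in absolute value. Its numerator is at most $(B+1)^J$ on $[-B,B]$. Sum the $J\le2^J$ terms. ∎

**Lemma B.2.** *Let $1\le d'\le d$, and let $P$ be a polynomial in $d'$ variables of degree at most $j$, where $j\ge1$.*

1. *$K_s^{d'}$ can be ordered so that every coordinate increases by at least $b^{-s-1}$ at each step.*
2. *$\|P\|_{[-d,d]^{d'}}\le C^j\|P\|_{K^{d'}_{s_j}}$.*
3. *If $N\ge1$, $\,2^s\ge\log N$ and $\eta=b^{-s-1}/N$, then $\|P\|_{[-d,d]^{d'}}\le C^j\|P\|_{K_s^{d'}+[0,\eta]^{d'}}$.*

*Proof.* (1) The points are $\sum_{i\le s}b^{-i}A\omega_i$ with $\omega_i\in\{0,1\}^{d'}$. Each coordinate of $A\omega$ is $3/b$ times the integer with digit string $\omega$ in some base at least two. All coordinates thus order the strings in the same way, with gaps at least $3/b$. Order the points lexicographically. Two points that first differ at index $i$ differ in every coordinate by at least
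$$3b^{-i-1}-\sum_{l>i}b^{-l}\ge b^{-i-1}.$$

(2) Choose a constant $B$ with $A([-B,B]^{d'})\supset[-d,d]^{d'}$. Apply Lemma B.1 to each variable of $P\circ A$, with $\delta_i=b^{-i}$.

(3) Do the same with $\delta_i=b^{-i}$ for $i\le s$ and $\delta_i=b^{-i-1}/N$ for $i>s$. Then $\kappa\le3\log b+2^{-s}\log N\le C$. Moreover $E\subset E_s+[0,\eta]$, and $A$ maps $[0,\eta]^{d'}$ into itself. ∎

**Proof of Proposition 4.1.** Let $D=\lceil2m\rceil$. We take $q\le D$ and $N\le L$, with values chosen in Step 2.

*Step 1: the set (2) controls polynomials.* Work in the coordinates $\theta$. Let $S_0$ be the points placed in one cell, and let $\deg P\le j$. For each $a$, Lemma B.2(2) and an affine change of variables bound $P$ by $C^j\|P\|_{S_0}$ on the box
$$\big(u+a+\eta t(v)\mathbf 1+[0,\eta]^r\big)\times\big(v+[0,1]^{d-r}\big).$$
For $r=0$ this box is the cell. For $r\ge1$, fix the last $d-r$ coordinates and apply Lemma B.2(3). In both cases there is a constant $C_1\ge1$ with
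$$\|P\|_{\rm cell}\le C_1^j\|P\|_{S_0}.$$

Now let $\deg p\le D$ and $\|p\|_{\mathcal X}=1$, and put $G=p\circ\varphi$. Bernstein's inequality gives $|\partial^\alpha G|\le(\pi D/q)^{|\alpha|}$. Choose a cell in which $|G|$ reaches $1$, and let $P$ be the Taylor polynomial of $G$ of degree $j$ at its corner. For $j=\lceil CD/q\rceil$ with $C$ large,
$$\|G-P\|_{\rm cell}\le\frac{(d\pi D/q)^{j+1}}{(j+1)!}\le\frac{C_1^{-j}}4.$$
Hence $\frac34\le\|P\|_{\rm cell}\le C_1^j\|p\|_S+\frac14$. We conclude that
$$\|p\|_{\mathcal X}\le e^{CD/q}\|p\|_S\quad\text{whenever }\deg p\le D.\tag{7}$$
Since $N\le L\le2n$, we also have $|S|\le q^d2^{rs}(2j)^d\le(\log n)^C$.

*Step 2: routes.* Call a sequence of points a *piece* if its first $r$ coordinates are non-decreasing and its length is at most $L/4$. We claim that, for a small constant $c_0$ and a suitable $N$, at most $T$ pieces cover $S$ whenever $q\le c_0/\rho$. Note that $\varphi$ is increasing in each coordinate and $(\pi/q)$-Lipschitz.

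If $r=0$, take $N=1$. Visit the cells along a path through neighbours, and traverse each copy of $K^d_{s_j}$ in order. The total length in $\mathcal X$ is at most $Cq^{d-1}$. Cutting greedily gives at most $\lceil4Cq^{d-1}/L\rceil\le T$ pieces.

If $r\ge1$, partition the values of $u$ into at most $rq^{r-1}$ diagonals $u,u+\mathbf 1,u+2\cdot\mathbf 1,\dots$. For each diagonal and each block, form a route by sorting the corresponding points of (2) first by $u$, then by $a$, then by $t(v)$, then by $(y',y'')$. Lemma B.2(1) and $N\eta=b^{-s-1}$ show that the first $r$ coordinates never decrease along a route.

For fixed $(u,a)$, crossing the block and returning to its start has $\theta$-length at most $CN$. A route contains at most $q2^{rs}$ such pairs, so its length in $\mathcal X$ is at most $C_2N(\log L)^r$, with $C_2\ge1$. Put
$$N_0=\Big\lfloor\frac{L}{4C_2(\log L)^r}\Big\rfloor,\qquad N=\max(1,N_0).$$
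Then $N\ge cL/(\log L)^r$, and there are at most $rq^{r-1}\lceil q^{d-r}/N\rceil$ routes.

- If $N_0\ge1$, every route is a piece. Their number is at most $\lceil q^{d-1}/N\rceil$ for $r=1$, and at most $r(q^{d-1}/N+q^{r-1})$ for $r\ge2$.
- If $N_0=0$, then $L\le C$ and each route splits into $O(1)$ pieces. There are at most $Cq^{d-1}$ in total.

In each case $q\le c_0/\rho$ makes the count at most $T$, which proves the claim.

If $\rho\le c_0$, take $q=\min(D,\lfloor c_0/\rho\rfloor)$. If $\rho>c_0$, replace (2) by the single piece $S=x_0+(2/d)K^d_{s_D}$, whose length is at most $1$, and use Lemma B.2(2). Either way,
$$\|p\|_{\mathcal X}\le Ce^{Cm\rho}\|p\|_S\quad\text{whenever }\deg p\le D.$$
By (4), $g/w$ is within $n^{-1/2}\|g\|_k$ of such a polynomial on $\mathcal X$. This gives (3).

*Step 3: measurements.* Suppose $H\ge\sqrt n$. Divide the episodes equally among the pieces, so that each receives at least $T/(2|S|)$ of them. Moving along straight segments, an episode reaches its piece in at most $H/2+1$ steps and traverses it in at most $H/4+|S|$ steps. At least $H/8$ steps remain, which we divide equally into pauses at the points of the piece.

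If $H<\sqrt n$, then $T>|S|$. Divide the episodes equally among the points of $S$. Each episode goes to its point and measures it at least $H/2$ times.

In both cases every point of $S$ is measured at least $cn/|S|^2$ times. ∎

## C Proof of Proposition 4.2

Join consecutive points of each episode by segments, and regard $y$ as one more, constant, path. Let $\Gamma$ be the union of these at most $2T$ paths. It suffices to find $p$ of the stated degree with $\|p\|_\Gamma\le1$ and $\|p\|_{\mathcal X}\ge\frac12e^{cm\rho}$, and then to normalize it.

**A peak.** Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$. For $z\in\mathcal X$ and $q\ge1$, put
$$Q(x)=\mathrm{Ch}_j\Big(1+\frac{q^{-2}-|x-z|^2}{4d}\Big).$$
For $t\in[0,1]$ we have $\sqrt t\le\operatorname{arccosh}(1+t)\le\sqrt{2t}$. On $\mathcal X$ it follows that
$$|Q|\le e^{j/q},\qquad|Q(x)|\le1\ \text{ if }|x-z|\ge\tfrac1q,\qquad Q(x)\ge\tfrac12e^{j/(3q\sqrt d)}\ \text{ if }|x-z|\le\tfrac1{2q}.\tag{8}$$
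We take $j=\lfloor c_1m\rfloor$ for a small constant $c_1$.

**Case 1: $\rho_2\ge\rho_1$.** Then $r\ge2$. Partition $[-1,1]^r$ into $q^r$ equal cells, with $q=\lceil(3rT)^{1/(r-1)}\rceil\le C/\rho$. The projection of each path is monotone, so it meets at most $rq$ cells. Some cell is therefore missed. Thus $\Gamma$ avoids an open ball of radius $1/q$ around some $z\in\mathcal X$, and $p=Q$ works.

**Case 2: $\rho_1>\rho_2$.** Divide $\mathcal X$ into $q^d$ equal closed cells, with $q=\lceil C_3/\rho_1\rceil\le C/\rho$. Cut each path into at most $2Lq$ arcs of length at most $1/q$. Each arc meets at most $2^d$ cells. Define the *rise* of an arc as the total increase of its first $r$ coordinates. The rises sum to at most $4rT$.

By averaging, some cell is met by at most $CTLq^{1-d}$ arcs whose total rise is at most $CTq^{-d}$. Here $C$ does not depend on $C_3$. Let $z$ be the centre of this cell. For large $C_3$, the number of these arcs is at most $\frac12(\log L)^r$. If $r=0$, the cell is empty and $p=Q$ works.

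Let $r\ge1$. Put $\nu=\lceil4\pi q\sqrt d\rceil$ and
$$\psi(x)=\big(\mathrm{Ch}_\nu((x_i-z_i)/2)\big)_{i\le r}.$$
The formula $\mathrm{Ch}_\nu(t)=\cos(\nu\arccos t)$ gives three properties:

- $\psi$ maps $\mathcal X$ into $[-1,1]^r$;
- it maps the cube $\|x-z\|_\infty\le1/(2q\sqrt d)$ onto $[-1,1]^r$;
- on the chosen cell, $\psi_i$ is $\nu$-Lipschitz in $x_i$.

From each arc meeting the cell, choose one point in the cell. Polynomials in $r$ variables with degree at most $\lceil\log L\rceil$ in each variable form a space of dimension greater than $(\log L)^r$. So some such polynomial $W$, with $\|W\|_{[-1,1]^r}=1$, vanishes at the $\psi$-images of all chosen points. By Markov's inequality, every point $x$ of $\Gamma$ in the cell satisfies
$$|W(\psi(x))|\le\lceil\log L\rceil^2\,\nu\,CTq^{-d}\le CC_3^{1-d}\frac{(\log L)^{r+2}}L\le L^{-1/2},$$
once $C_3$ is large. Now set
$$p=Q\cdot(W\circ\psi)^t,\qquad t=\Big\lceil\frac{2j}{q\log L}\Big\rceil.$$
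Outside the cell, $|p|\le1$ by (8). On $\Gamma$ inside the cell, $|p|\le e^{j/q}L^{-t/2}\le1$. At some point with $|x-z|\le1/(2q)$ we have $|W(\psi(x))|=1$, and there $|p|\ge\frac12e^{cm\rho}$.

It remains to bound the degree, which is at most
$$2j+tr\lceil\log L\rceil\nu\le Cj+Cq\log L.$$
We have $\rho_1\le CL^{-1/(2d)}$ and $m\rho_1\ge\frac12C_\ast\log m$. For large $C_\ast$ this forces $L\le m^{2d}$. Hence $q\log L\le C\log m/\rho\le Cm/C_\ast$. Taking $c_1$ small and $C_\ast$ large makes the degree at most $m/(4d)$. ∎

## D Proofs of the Main Results

### D.1 Proof of Theorem 3.1

**Utility.** Use the design of Proposition 4.1. If the denominator in (1) equals one, then $\|g\|_k\le1$ and $\|g\|_S\le(\log n)^C/\sqrt n$. Inequality (3) gives the upper bound.

If $m\rho<C_\ast\log m$, the lower bound follows from $U^\star\ge c/n$. Otherwise, insert the polynomial of Proposition 4.2 into (6). There $C^DD!\le\sqrt n$, while $n\tau^2=ne^{-2c_\ast m\rho}=n^{1-o(1)}$. Thus $nU^\star\ge ce^{2c_\ast m\rho}$.

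**Relaxation.** Take the set (2) with $q=D=\lceil2m\rceil$ and $N=1$. By (7) and (4), it satisfies (3) without the exponential factor. Let each episode go to a uniformly random point of $S$ and stay there. Each point then receives at least $n/(2|S|)$ measurements in expectation. Hence $c/n\le U^{\rm rel}\le(\log n)^C/n$, which gives the bounds on $U^\star/U^{\rm rel}$.

**Regret, upper bound.** Use the design of Proposition 4.1 and average the observations at each point of $S$. The largest error of these averages has expectation at most $(\log n)^C/\sqrt n$. Choose $\hat g$ in the unit ball to minimize its largest deviation from the averages, and recommend a maximizer of $\hat g$. The regret is at most $2\|f-\hat g\|_{\mathcal X}$. Now apply (3) to $f-\hat g$.

**Regret, lower bound.** Consider the two functions $\pm cn^{-1/2}w(x)x_1$. Their data distributions have bounded Kullback–Leibler divergence, and their regrets sum to at least $c/\sqrt n$ at every point. Hence $R^\star\ge c/\sqrt n$, which covers the case $m\rho<C_\ast\log m$.

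Otherwise let $D=\lfloor m/(4d)\rfloor$ and $\varepsilon=e^{c_\ast m\rho}/\sqrt n$. Let $(e_\alpha)$ be the orthonormal tensor Chebyshev basis for the product arcsine measure, so that $|e_\alpha|\le2^{d/2}$. Use the prior
$$f=\varepsilon wF,\qquad F=D^{-d/2}\sum_{\alpha\in\{0,\dots,2D\}^d}\xi_\alpha e_\alpha,$$
with independent standard normal $\xi_\alpha$. The RKHS norm of $\varepsilon wP$ for this prior is $D^{d/2}\|P\|_{L^2}$.

The field $F$ has bounded variance. By Markov's inequality, $\|F\|_{\mathcal X}$ is at most twice the maximum of $|F|$ on a grid of $D^C$ points. Hence $\mathbb E\|F\|^2_{\mathcal X}\le C\log D$. Since $\deg F\le m/2$, inequality (5) gives
$$\mathbb P(\|f\|_k>1)\le\mathbb E\|f\|_k^2\le n^{-1/2+o(1)}.\tag{9}$$

Fix a policy, and condition on its data and internal randomness. Take $p$ from Proposition 4.2 with $y=\hat x$, and take $z$ with $|p(z)|=1$. Define
$$V(x)=\frac{\sum_\alpha e_\alpha(x)e_\alpha(z)}{\sum_\alpha e_\alpha(z)^2},\qquad\text{with both sums over }\alpha\in\{0,\dots,D\}^d.$$
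The denominator is at least $cD^d$, because $\cos^2t+\cos^22t\ge7/16$. Thus $V(z)=1$, $\|V\|_{\mathcal X}\le C$ and $\|V\|_{L^2}^2\le CD^{-d}$.

Apply (1) for the present prior with $g=\varepsilon wpV$. The denominator is at most $C$, and $|g(z)-g(\hat x)|\ge c\varepsilon$. So $f(z)-f(\hat x)$ has posterior variance at least $c\varepsilon^2$.

Its posterior mean is at least $-2\mathbb E[\|f\|_{\mathcal X}\mid\text{data}]$, which exceeds $-C\varepsilon\sqrt{\log D}$ with probability at least $1/2$. The Gaussian tail lower bound now shows that the regret is at least $\varepsilon$ with probability at least $D^{-C}$. By (9), at least half of this probability comes from functions in the unit ball. Therefore $R^\star\ge\frac12\varepsilon D^{-C}$. ∎

### D.2 Proof of Theorem 3.2

**Achievability.** Use a design attaining $U^\star$, and recommend a maximizer of the posterior mean $\mu$. The regret is at most the supremum $Y$ of the centred Gaussian process $(f-\mu)(z)-(f-\mu)(z')$.

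This process has variance at most $U^\star$, and its canonical metric is at most $C$ times the Euclidean one. Dudley's entropy bound [16] gives $\mathbb EY\le C\sqrt{U^\star\log n}=o(\varepsilon)$. The Borell–TIS inequality [16] states that $\mathbb P(Y>\mathbb EY+t)\le e^{-t^2/2U^\star}$. This proves the left inequality.

**Converse.** Let $\mathcal B=\{g:\|g\|_{\mathcal X}\le1/n\}$, and let $\pi_0$ be its prior mass. Write
$$f=w\sum_\alpha\frac{\xi_\alpha x^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}}.$$
The terms of degree above $\log n$ have total supremum at most $1/(2n)$ with probability at least $1/2$. Requiring $|\xi_\alpha|\le n^{-2}$ for the other terms shows that $\pi_0\ge\exp(-C(\log n)^{d+1})$.

Fix any policy. With probability at least $\pi_0/2$, the posterior mass of $\mathcal B$ is at least $\pi_0/2$. The realized design has utility at least $U^\star$. By the triangle inequality for standard deviations, some $z$ satisfies
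$$\operatorname{Var}[f(z)-f(\hat x)\mid\text{data}]\ge U^\star/4.$$
The RKHS of the posterior covariance thus contains a function $g$ with $g(z)-g(\hat x)=\varepsilon+3/n$ and norm at most $t=2(\varepsilon+3/n)/\sqrt{U^\star}$. Every $f\in\mathcal B+g$ has regret greater than $\varepsilon$.

Let $\Phi$ be the standard normal distribution function. By the Cameron–Martin formula and the Neyman–Pearson lemma, shifting a set of Gaussian mass $a$ by a function of RKHS norm at most $t$ leaves mass at least $\Phi(\Phi^{-1}(a)-t)$. Consequently
$$P^\star_\varepsilon\ge\tfrac{\pi_0}2\,\Phi\big(\Phi^{-1}(\pi_0/2)-t\big).$$
The assumption on $\varepsilon$ gives $\log(2/\pi_0)=o(t^2)$ and $1/n=o(\varepsilon)$. Hence
$$-\log P_\varepsilon^\star\le(1+o(1))\,t^2/2=(2+o(1))\,\varepsilon^2/U^\star.\qquad∎$$

### D.3 Proof of Proposition 3.3

(i) Polynomials of degree at most $D$ form a space of dimension greater than $D^d/d!$. Vanishing on $M$ lines imposes at most $M(D+1)$ linear conditions. A nonzero solution therefore exists with $D\le CM^{1/(d-1)}$. Apply (6) with $\tau=0$.

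(ii) Subdivide $\Gamma$ into $M$ arcs $\gamma_i:[-1,1]\to\mathcal X$, each extending holomorphically to a neighbourhood of the disc $|t|\le3$. Let $J=\lfloor D^d/(d!M)\rfloor$. By dimension counting, there is a polynomial $p$ of degree at most $D$ with $\|p\|_{\mathcal X}=1$ such that every $p\circ\gamma_i$ vanishes to order $J$ at zero.

The coefficient bound preceding (5) gives $|p\circ\gamma_i|\le C_\Gamma^D$ on the disc. The Schwarz lemma then gives $\|p\|_\Gamma\le C_\Gamma^D3^{-J}$. Since $d\ge2$, this is at most $1/n$ for $D=\lceil C'_\Gamma(\log n)^{1/d}\rceil$. Apply (6) with $\tau=1/n$. ∎
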